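# FMplex: Bounding the Advantage over Fourier-Motzkin and Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we bound how much the case splitting of *FMplex* can save over the two methods that it connects. We consider complete elimination trees for systems of $m$ weak linear constraints with free right-hand sides. If the solution sets are bounded and some unpruned tree has $T$ leaves, then a suitable objective function confines the *simplex algorithm* to $T^2$ non-bases. This bound cannot be lowered to $T^{1.03}$. Even without boundedness, *Fourier-Motzkin elimination* with complete redundancy removal and a suitable variable order keeps at most $m^{\log_2T+1}$ rows after each step, which is optimal up to a constant factor in the exponent. With non-basis pruning, in contrast, FMplex can be exponentially more efficient than Fourier-Motzkin in every order.

## 1. Introduction

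Conjunctions of *linear real arithmetic* constraints are usually checked for satisfiability with the *simplex* algorithm, while their variables are eliminated with the *Fourier-Motzkin (FM)* method. The *FMplex* method of Promies, Nalbach, Ábrahám and Kobialka [PNÁK25] serves both purposes. It eliminates a variable by a case split over its lower bounds or over its upper bounds. The variable and the side can be chosen separately in each branch.

That paper identifies an advantage over each of the two older methods, but the size of these advantages remains open.

Compared with simplex, FMplex needs only one side of each variable and thus excludes many non-bases by construction. Its authors suggest that these structural savings might make it more efficient on some hard instances, and they propose to transfer them to simplex [PNÁK25, Sections 5.1 and 7].

Compared with FM, the complexity drops from doubly to singly exponential. However, FM is also singly exponential once redundant rows are removed [Imb93, JMT20, Kha26]. The worst-case bounds therefore do not tell whether case splitting achieves more than redundancy removal.

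We compare the three methods on each individual coefficient matrix, granting each of them its best choices. Let the input have $m$ rows, $n$ quantified variables and free right-hand sides, and let $T$ be the number of leaves of an FMplex tree. Our contributions are the following:

- **A lower bound in terms of simplex.** For bounded systems and unpruned trees, some objective function has at most $T^2$ dual feasible non-bases. Started at one of them, the dual simplex algorithm needs fewer than $T^2$ pivots for every right-hand side (Theorem 4.3). On the other hand, there are systems on which every generic objective has more than $T^{1.03}$ such non-bases (Theorem 4.4).
- **A lower bound in terms of FM.** For unpruned trees, FM with complete redundancy removal keeps at most $m^{\log_2T+1}$ rows in a suitable order. There are systems on which every order needs $m^{(\log_2T)/12}$ rows (Theorems 5.1 and 5.3).
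- **An exponential separation.** With the pruning of [PNÁK25, Algorithm 2b] and the Min-Fanout heuristic, FMplex builds $O(n)$ nodes on systems with $m=6n-1$ for which FM needs $2^{(n-1)/2}$ irredundant rows in every order (Theorem 5.4). For bounded systems, such a gap can always be closed by a linear change of variables (Theorem 5.5).

All results concern complete trees, as they are built in quantifier elimination. We do not bound satisfiability checks that stop early or backjump. For pruned trees, our comparison with simplex gives only the weaker bound $2^nT$.

Section 2 contains the preliminaries and Section 3 a lemma shared by both lower bounds. We treat simplex in Section 4 and FM in Section 5. Section 6 discusses related work and Section 7 concludes.

## 2. Preliminaries

**Matrices.** Let $[m]:=\{1,\dots,m\}$ and $A\in\mathbb Q^{m\times n}$. We read the rows $a_1,\dots,a_m$ as linear terms in the variables $x=(x_1,\dots,x_n)^T$, and we allow identical rows. We write $A[N]$ for the sub-matrix with the rows $N\subseteq[m]$, and $A_S$ for the sub-matrix with the columns of a set $S$ of variables. The $i$-th unit vector is $e_i$. A *conical* combination is a linear combination with non-negative coefficients.

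We call $A$ *bounded* if $Ax\le0$ implies $x=0$. In this case $A$ has rank $n$, every vector is a conical combination of its rows, and $fA=0$ holds for some strictly positive $f$.

**Systems.** We eliminate $x$ from $Ax\le y$, where $y=(y_1,\dots,y_m)^T$ consists of free variables. Every other right-hand side is obtained from this one by substitution. In examples we give only the left-hand sides, as they determine the shape of the trees.

**Circuits.** A *positive circuit* of $A$ is the support of an extreme ray of the cone $\{f\ge0\mid fA=0\}$. It determines its ray and has at most $n+1$ elements. We write $\mathrm{circ}(A)$ for the number of positive circuits.

**Cones.** A *flag* of a pointed polyhedral cone $C$ of dimension $r$ is a chain of faces $\{0\}=F_0\subset F_1\subset\dots\subset F_r=C$ with $\dim F_i=i$. The cone is *simplicial* if it is generated by $r$ vectors, in which case it has $r!$ flags.

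We rely on two standard results. The first is a form of Farkas' Lemma.

**Theorem 2.1** (see [Sch86]). *The system $Ax\le b$ is satisfiable if and only if $fb\ge0$ holds for every extreme ray $f$ of $\{f\ge0\mid fA=0\}$. The set $K(A)=\operatorname{im}A+\mathbb R^m_{\ge0}$ of these $b$ is a full-dimensional cone with exactly $\mathrm{circ}(A)$ facets.*

The second says that pulling triangulations are regular.

**Theorem 2.2** ([Sta80, Lee91], see [DRS10, Section 4.3]). *Let $g_1,\dots,g_m\neq0$ generate a pointed cone $C$ of dimension $r$. Choose one generator on each extreme ray and order the chosen generators. For a face $F\ne\{0\}$, let $v(F)$ be the index of the first chosen generator in $F$. Call $\{v(F_1),\dots,v(F_r)\}$ a* cell *if $(F_i)$ is a flag with $g_{v(F_i)}\notin F_{i-1}$ for all $i\in[r]$.*

*Then there is $\omega\in\mathbb Q^{1\times m}$ with the following property. For every linear functional $\psi$ with $\psi(g_i)\le\omega_i$ for all $i$, the set $\{i\mid\psi(g_i)=\omega_i\}$ is contained in a cell.*

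The generators that are not chosen simply receive sufficiently large values $\omega_i$.

### 2.1. Fourier-Motzkin without Redundancies

After eliminating a set $S$ of variables, FM holds a conjunction equivalent to $\exists S.\ Ax\le y$. Its solution set is the preimage of $K(A_S)$ under a surjective linear map. Thus the conjunction has at least $\mathrm{circ}(A_S)$ rows, and it has exactly that many if all redundant rows are removed.

**Definition 2.3.** $\mathrm{FM}(A)$ is the minimum, over all orders of the variables, of the largest value $\mathrm{circ}(A_S)$ for a prefix $S$ of the order.

### 2.2. FMplex Trees

Up to positive scaling of the rows, the restricted projections of [PNÁK25] are substitutions. We use them in this form.

**Definition 2.4.** An *unpruned tree* for $A$ has the system $Ax\le y$ at its root. A node in which all of $x$ has been eliminated is a *leaf*. Every other node chooses a remaining variable $x_j$. The rows with a negative coefficient on $x_j$ are its *lower bounds*, and those with a positive coefficient are its *upper bounds*.

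- If one of these two sets is empty, the node has one child, obtained by deleting all rows that contain $x_j$.
- Otherwise the node chooses one of the two sets, say $V$, and has a child for each $i\in V$. This child *designates* row $i$: the row is read as an equation, solved for $x_j$, substituted into the other rows and removed.

In a *pruned tree*, each node also has a set $I$ of *ignored* rows, which is empty at the root. Only the children for $i\in V\setminus I$ are created, in some order. Each child ignores $I$ and the rows designated by its earlier siblings. A node with $V\subseteq I$ is a *dead end* and does not count as a leaf.

Pruned trees are the complete recursion trees of [PNÁK25, Algorithm 2b]. The *Min-Fanout* heuristic chooses a remaining variable and a side with the fewest children. The next lemma restates the correctness of FMplex.

**Lemma 2.5.** *In every tree, pruned or not, the union of the solution sets of the leaves is $K(A)$.*

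*Proof.* Every solution of a child extends to a solution of its parent, so the union is contained in $K(A)$.

Conversely, fix $y=b\in K(A)$. We descend from the root through nodes that are satisfiable and have no solution in which an ignored row is tight. A deletion step computes the exact projection and preserves this property. In the other case, moving $x_j$ towards the side $V$ yields a solution in which some row of $V$ is tight, and this row is not ignored. The first child whose designated row is tight in some solution again has the property. Hence the descent ends in a leaf satisfied by $b$. ∎

## 3. A Path with Few Case Splits

A step with a single child computes an exact projection. A step with several children loses solutions in each child, but it recovers them if the right-hand side of the designated row may be lowered. In a small tree, some path has few steps of the second kind. That path alone describes the projections, using only a few auxiliary variables.

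**Lemma 3.1.** *Every unpruned tree with $T$ leaves has a path from the root to a leaf with the following property. Let $\Psi$ be the system of a node on this path, $S$ the set of variables eliminated so far, and $N$ the set of rows designated so far. Then there is $D\subseteq N$ with $|D|\le\log_2T$ such that*

$$\exists S.\ Ax\le y\quad\equiv\quad\exists s.\ \big(s\ge0\ \wedge\ \Psi(y-s)\big).$$

*Here $s$ ranges over the vectors supported on $D$, and $\Psi(y-s)$ is $\Psi$ with $y-s$ in place of $y$.*

*Proof.* From the root, always move to a child with the fewest leaves below it. At each node with at least two children, the number of leaves is at least halved. Thus there are at most $\log_2T$ such steps. Let $D$ consist of the rows designated in those of them that lie above the given node.

The right-hand formula implies the left-hand one, because a solution of $\Psi(y-s)$ extends to a solution of $Ax\le y-s\le y$.

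We prove the converse by induction along the path, starting with $s=0$. If a node has one child, then the eliminated variable has at most one bound on some side. The child is the exact projection of the node, and we keep $s$.

Otherwise, let the next node designate row $i$. The earlier substitutions involve only the right-hand sides of rows that are already designated. So $y_i$ occurs only in row $i$, as its right-hand side. We increase $s_i$ by the slack of this row in the current solution. This makes row $i$ tight and affects no other row, so the child is satisfied. ∎

Now let $A$ be bounded. Then no deletion step occurs in any tree. Indeed, at the first such step on a path, we could set the chosen variable to $1$ or $-1$ and the other remaining variables to $0$. Undoing the substitutions with $y=0$ would give some $x\ne0$ with $Ax\le0$.

Consequently, the rows designated on the way to a leaf form a *non-basis*, that is, a set $N$ of $n$ linearly independent rows. The leaf states that $A[N]^{-1}y[N]$ solves the input. Its solution set is $\operatorname{im}A+\operatorname{cone}\{e_i\mid i\notin N\}$.

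**Definition 3.2.** Let $A$ be bounded and $r:=m-n$. Let $g_i$ be the image of $e_i$ in the $r$-dimensional space $\mathbb R^m/\operatorname{im}A$, and let $C(A):=\operatorname{cone}\{g_1,\dots,g_m\}$. We define $\kappa(A)$ as the number of extreme rays of $C(A)$ minus $r$.

The linear functionals on this space are the vectors $f$ with $fA=0$, where $f$ takes the value $f_i$ on $g_i$. One of them is strictly positive, so $C(A)$ is pointed and all $g_i$ are non-zero. Clearly $0\le\kappa(A)\le n$.

Moreover, $C(A)$ is the image of $K(A)$. By Lemma 2.5, it is the union of the $r$-dimensional simplicial cones $\operatorname{cone}\{g_i\mid i\notin N\}$ given by the leaves.

**Theorem 3.3.** *Every unpruned tree for a bounded matrix $A$ has at least $2^{\kappa(A)}$ leaves.*

*Proof.* Apply Lemma 3.1 to the leaf of the path. It shows that $C(A)$ is generated by the $g_i$ with $i\notin N$ or $i\in D$. These are $r+|D|$ vectors, so $\kappa(A)\le|D|\le\log_2T$. ∎

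**Example 3.4.** Let $m=n+3$, and let the columns of $A$ be a basis of the linear dependencies among the vectors $(1,i,i^2)$, $i\in[m]$. The rows of $A$ sum to zero and have rank $n$, so $A$ is bounded. As $C(A)$ is the cone over an $m$-gon, we have $\kappa(A)=n$. Every unpruned tree has at least $2^n$ leaves, although there are only $\binom{n+3}{3}$ non-bases.

## 4. FMplex Compared with Simplex

Throughout this section, $A$ is bounded. At a non-basis $N$, the general simplex algorithm [DdM06] picks a row $i$ violated by $A[N]^{-1}b[N]$ and writes $a_i=\mu A[N]$. If $\mu\le0$, it reports a conflict. Otherwise it exchanges $i$ for some $l\in N$ with $\mu_l>0$. An objective function can be used to determine $l$.

**Definition 4.1.** An objective $c\in\mathbb Q^{1\times n}$ is *generic* if it is not a conical combination of fewer than $n$ rows of $A$. A non-basis $N$ is *dual feasible* for $c$ if $c=\lambda A[N]$ with $\lambda\ge0$. We write $\mathrm{Sx}(A)$ for the least number of dual feasible non-bases of a generic objective.

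For generic $c$ we even have $\lambda>0$. The dual simplex algorithm [Lem54] chooses $l$ so that $\theta=\lambda_l/\mu_l$ is minimal. This preserves dual feasibility and changes the value $\lambda b[N]$ by $\theta(b_i-\mu b[N])<0$, so no non-basis is repeated.

With a best objective and a dual feasible start, the algorithm therefore makes fewer than $\mathrm{Sx}(A)$ pivots. This holds for every $b$ and every way of picking violated rows. The objective and the start depend only on $A$. In particular, the dual feasible non-bases form a complete case split for $\exists x.\ Ax\le y$, just as the leaves of FMplex do.

### 4.1. The Savings Are at Most Quadratic

The branches of an FMplex tree may move the variables in directions that no single objective agrees with. For this reason we do not read the objective off the tree. We use the tree only to count the flags of $C(A)$, and then we choose the objective at random.

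**Lemma 4.2.** *If a pointed cone $C$ of dimension $r$ is the union of $T$ simplicial cones of dimension $r$, then $C$ has at most $T\cdot r!$ flags.*

*Proof.* Fix a flag $(F_i)$. Let $\Sigma_i$ consist of those covering cones $\sigma$ with $\dim(\sigma\cap F_l)=l$ for all $l\ge i$. We show by downward induction that $\Sigma_i$ covers $F_i$.

This holds for $i=r$. If $\Sigma_i$ covers $F_i$, then it covers $F_{i-1}$. The cones in $\Sigma_i\setminus\Sigma_{i-1}$ meet $F_{i-1}$ in a nowhere dense subset. The union of $\Sigma_{i-1}$ is closed, so it contains all of $F_{i-1}$.

Hence there is some $\sigma\in\Sigma_1$. As $\sigma\subseteq C$, the sets $\sigma\cap F_i$ are faces of $\sigma$ and form a flag of $\sigma$. They determine the original flag, because $F_i=C\cap\operatorname{span}(\sigma\cap F_i)$. Each of the $T$ cones has $r!$ flags. ∎

**Theorem 4.3.** *Let $A$ be bounded, and let some tree for $A$, pruned or not, have $T$ leaves. Then $\mathrm{Sx}(A)\le2^{\kappa(A)}\,T\le 2^n\,T$. If the tree is unpruned, then*

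$$\mathrm{Sx}(A)\le T^2.$$

*Proof.* We apply Theorem 2.2 to $C(A)$ with a uniformly random order of the chosen generators. Fix a flag $(F_i)$ and let $p_i$ be the number of extreme rays of $F_i$. Then

$$0=p_0<p_1<\dots<p_r=r+\kappa(A),$$

and in particular $p_i\ge i$.

The event $g_{v(F_i)}\notin F_{i-1}$ has probability $(p_i-p_{i-1})/p_i$. It is independent of the relative order of the chosen generators in $F_{i-1}$, which determines the corresponding events for all smaller indices. Using $q\le2^{q-1}$ for integers $q\ge1$, the flag yields a cell with probability

$$\prod_{i=1}^r\frac{p_i-p_{i-1}}{p_i}\ \le\ \frac{2^{p_r-r}}{r!}\ =\ \frac{2^{\kappa(A)}}{r!}.$$

By Lemma 4.2, the expected number of cells is at most $2^{\kappa(A)}T$. Fix an order with at most that many cells, take $\omega$ from Theorem 2.2, and set $c:=\omega A$.

Suppose that $c=\lambda A$ with $\lambda\in\mathbb R^{1\times m}_{\ge0}$. Then $(\omega-\lambda)A=0$, so there is a functional $\psi$ with $\psi(g_i)=\omega_i-\lambda_i\le\omega_i$. Therefore the set $\{i\mid\lambda_i=0\}$ is contained in a cell, which has $m-n$ elements.

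It follows that $\lambda$ has at least $n$ non-zero entries, so $c$ is generic. It also follows that every dual feasible non-basis is the complement of a cell. This proves the first bound. For unpruned trees, Theorem 3.3 gives $2^{\kappa(A)}\le T$. ∎

The random objective in this proof is defined from $A$ alone. Thus simplex obtains these savings in expectation without knowing any good FMplex tree.

### 4.2. Polynomial Savings Do Occur

We now let three branches prefer directions that are jointly inconsistent with every objective.

**Theorem 4.4.** *For every $k\ge1$ there is a bounded matrix $A$ with $3k$ variables and $306k$ rows that has an unpruned tree with $T=326^k$ leaves, while $\mathrm{Sx}(A)\ge400^k>T^{1.03}$.*

*Proof.* We start with $k=1$. Take the six rows $\alpha x_3-x_1$ and $\beta x_3-x_2$ with $\alpha,\beta\in\{-1,0,1\}$. Add $100$ copies of each of

$$h_1=2x_1+2x_2+x_3,\qquad h_2=4x_1+2x_2-x_3,\qquad h_3=2x_1+4x_2-x_3.$$

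The matrix is bounded, since $x_1,x_2\ge|x_3|$ and $h_1\le0$ force $x=0$.

*The tree.* Eliminate $x_1$ and then $x_2$ by their lower bounds. This gives nine cases $x_1=\alpha x_3$, $x_2=\beta x_3$. In each case, four of the first six rows remain. Among them are $2+\alpha+\beta$ lower bounds and $2-\alpha-\beta$ upper bounds on $x_3$.

If $\alpha+\beta\ne0$, then the coefficients of $x_3$ in $h_1,h_2,h_3$ all have the sign of $\alpha+\beta$. The opposite side has $2+|\alpha+\beta|$ rows, so these six cases give $20$ leaves in total. In the other three cases the coefficients are as follows.

| $(\alpha,\beta)$ | $h_1$ | $h_2$ | $h_3$ | majority sign |
|---|---|---|---|---|
| $(-1,1)$ | $1$ | $-3$ | $1$ | $+$ |
| $(0,0)$ | $1$ | $-1$ | $-1$ | $-$ |
| $(1,-1)$ | $1$ | $1$ | $-3$ | $+$ |

Here the smaller side has $102$ rows. Altogether there are $20+3\cdot102=326$ leaves.

*Generic objectives with $c_1,c_2<0$.* Take one of the three cases in the table and let $d=(\alpha,\beta,1)^T$. Every vector $c'$ with $c'_1,c'_2<0$ and $c'd=0$ is a conical combination of the two rows $\alpha x_3-x_1$ and $\beta x_3-x_2$. Hence $cd\ne0$.

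If $h_ld$ has the same sign as $cd$, this observation applies to $c'=c-\frac{cd}{h_ld}h_l$. The two rows then form a dual feasible non-basis with each copy of $h_l$. So the case contributes $200$ non-bases if $cd$ has the majority sign, and $100$ otherwise.

As $cd=(c_1-c_2)\alpha+c_3$ is affine in $\alpha$, its signs cannot be $-,+,-$. We obtain at least $400$ dual feasible non-bases.

*Other generic objectives.* Consider the two simplicial cones generated by the disjoint triples of rows

$$\{x_3-x_1,\ -x_3-x_1,\ -x_2\}\qquad\text{and}\qquad\{x_3-x_2,\ -x_3-x_2,\ -x_1\}.$$

Each $-h_l$ lies in the interior of both, while $c$ lies in the interior of neither. For each cone and each $l$, some vector $c-\lambda h_l$ with $\lambda\ge0$ therefore lies on the boundary of the cone.

Thus $c$ is a conical combination of $h_l$ and two rows of the triple. These three rows are linearly independent, since otherwise fewer of them would suffice by Carathéodory's theorem. We obtain at least $600$ dual feasible non-bases.

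*General $k$.* Take $k$ copies of the system on disjoint variables. Treating the copies one after the other gives $326^k$ leaves. A generic objective is generic on each copy, and the numbers of dual feasible non-bases multiply. Finally, $326^{1.03}<388$. ∎

## 5. FMplex Compared with Fourier-Motzkin

### 5.1. Unpruned Trees

FM has to use one variable order, whereas FMplex can use a different one in each branch. Lemma 3.1 tells us which branch FM should follow.

**Theorem 5.1.** *If $A$ has an unpruned tree with $T$ leaves, then $\mathrm{FM}(A)\le m^{\log_2T+1}$.*

*Proof.* Order the variables as on the path of Lemma 3.1, and let $S$ be a prefix. The lemma expresses $\exists S.\ Ax\le y$ by a system with $|D|$ quantified variables and at most $(m-|N|)+|D|\le m$ rows.

By Theorem 2.1, eliminating these variables gives a conjunction with one row per positive circuit. Each circuit has at most $|D|+1$ elements, so there are at most $m^{|D|+1}$ of them. Hence $\mathrm{circ}(A_S)\le m^{|D|+1}$. ∎

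For the matching construction we use rows on which FMplex never branches, but which enter large circuits in every variable order. Given $n$ variables, one of which is called $w_0$, the *padding rows* are

$$H_v=n\,w_0+v\quad(v\ne w_0),\qquad\qquad H_*=n\,w_0-\sum_{v\ne w_0}v.$$

**Lemma 5.2.** *Let $A$ contain the padding rows and a set $L$ of other rows, and let $S$ be a set of variables. Assume that $w_0\notin S$, or that some conical combination of $L$ equals $-w_0$ when restricted to $S$. Then $A_S$ has a positive circuit within $L\cup\{H_*\}\cup\{H_v\mid v\in S\setminus\{w_0\}\}$ that contains $H_*$. This circuit contains $H_v$ for each $v\in S\setminus\{w_0\}$ that does not occur in $L$.*

*Proof.* Restricted to $S$, the sum of the listed padding rows is a positive multiple of $w_0$, or zero if $w_0\notin S$. Adding a conical combination of $L$ yields some $f\ge0$ with $fA_S=0$ and a positive entry for $H_*$.

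Write $f$ as a sum of extreme rays. One of them uses $H_*$. If $v$ does not occur in $L$, then only $H_v$ can cancel the coefficient of $v$ in $H_*$. ∎

If a circuit contains $q$ different rows, each of which occurs at least $M$ times in $A$, then exchanging copies gives $M^q$ circuits.

**Theorem 5.3.** *For all $k\ge2$ and $M\ge8k$ there is a matrix $A$ with $n=3k+1$ and $m=4k+nM$ that has an unpruned tree with $T=7^k$ leaves, while*

$$\mathrm{FM}(A)\ \ge\ M^{k/2}\ \ge\ m^{(\log_2T)/12}.$$

*Proof.* The variables are $w_0$ and $u_t,z_t,w_t$ for $t\in[k]$. We take $M$ copies of each padding row. For each *level* $t\in[k]$ we add the four rows

$$\begin{aligned}P_t&=u_t+w_t-w_{t-1},&Q_t&=2w_t-2z_t-w_{t-1},\\R_t&=2u_t+2z_t-w_{t-1},\qquad&G_t&=w_t-u_t.\end{aligned}$$

*The tree.* In round $t$ we eliminate $w_{t-1}$ and one of $u_t,z_t$. We maintain that the following holds after $t-1$ rounds.

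1. The rows of the levels $t,\dots,k$ are unchanged.
2. Each remaining row of a level $s<t$ is of one of two kinds. Either it contains no variable except possibly the remaining one of $u_s,z_s$. Or it has a positive coefficient on $w_{t-1}$ and contains no variable of index at least $t$.
3. Each padding row has a coefficient of at least $n-2(t-1)\ge3$ on $w_{t-1}$, and coefficients in $\{-1,0,1\}$ on the variables of index at least $t$.

Thus the lower bounds on $w_{t-1}$ are $P_t,Q_t,R_t$. We branch on them and continue as follows.

| designated row | $w_{t-1}$ becomes | second step | designated row and substitution |
|---|---|---|---|
| $P_t$ | $u_t+w_t$ | $u_t$, lower bounds | $Q_t$: $u_t=w_t-2z_t$; $\ G_t$: $u_t=w_t$ |
| $R_t$ | $2u_t+2z_t$ | $u_t$, lower bounds | $P_t$ or $Q_t$: $u_t=w_t-2z_t$; $\ G_t$: $u_t=w_t$ |
| $Q_t$ | $2w_t-2z_t$ | $z_t$, upper bounds | $P_t$ or $R_t$: $z_t=(w_t-u_t)/2$ |

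By (2) and (3), no row of an earlier level lies on the side chosen in the second step, and all padding rows lie on the opposite side. So the round has exactly seven cases.

After both substitutions, the coefficients of $w_t$ in $(w_{t-1},u_t,z_t)$ are $(2,1,0)$ in the first two lines and $(1,0,\frac12)$ in the third. The rows of level $t$ therefore have coefficient $0$ on $w_t$, except that $G_t$ has coefficient $1$ in the third line. The rows of the second kind in (2) obtain a positive coefficient on $w_t$. In a padding row, the coefficient of $w_t$ is at least the previous coefficient of $w_{t-1}$ minus $2$. Hence (1)–(3) are preserved.

After $k$ rounds, $w_k$ has no lower bound. Its elimination deletes all rows except those of the first kind in (2). Each remaining variable now occurs in at most two rows, and it is the only variable in them. Its elimination creates one child. The tree has $7^k$ leaves.

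*The circuits.* Let $S$ consist of the first $2k$ variables of any order. Let $j\in\{0,\dots,k\}$ be maximal such that, for all $t\in[j]$, the set $S$ contains $w_{t-1}$ and at least one of $u_t,z_t$. For each $t\in[j]$ we put into $L$

- the row $Q_t$, if $z_t\notin S$;
- the row $P_t$, if $z_t\in S$ and $u_t\notin S$;
- the rows $P_t$ and $G_t$, if $z_t,u_t\in S$.

Restricted to $S$, the rows chosen for $t$ sum to $2w_t-w_{t-1}$ or $w_t-w_{t-1}$, where the term in $w_t$ is absent if $w_t\notin S$.

If $w_j\in S$, then $j<k$, because otherwise $|S|\ge2k+1$. In this case $u_{j+1},z_{j+1}\notin S$ by the maximality of $j$. We then add $R_{j+1}$ to $L$, which restricts to $-w_j$. Scaling the chosen rows so that $w_1,\dots,w_j$ cancel shows that the assumption of Lemma 5.2 holds.

Let $q$ be the number of variables in $S\setminus\{w_0\}$ that do not occur in $L$. Each $t\in[j]$ contributes one of $u_t,z_t$, so $q\ge j$. The variables of $S$ that are not counted are among $w_0,\dots,w_j,u_1,\dots,u_j$, so $q\ge2k-2j-1$. Together these give $3q\ge2k-1$, and thus $q\ge k/2$.

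Lemma 5.2 yields $\mathrm{circ}(A_S)\ge M^{k/2}$. The last inequality of the theorem follows from $m\le8kM\le M^2$ and $\log_2T\le3k$. ∎

For $M=7^k$, the tree has at most $m$ leaves, while FM needs $m^{\Omega(\log m)}$ irredundant rows in every order.

### 5.2. Pruned Trees

In a pruned tree, all but one child of a node can be dead ends. The next construction makes this happen at every split. It shows that Theorem 5.1 fails for pruned trees, even if we count all nodes.

**Theorem 5.4.** *For all $k,M\ge1$ there is a bounded matrix $A$ with $n=2k+1$ and $m=(3k+1)(M+2)+1$ such that:*

1. *The pruned tree built by Min-Fanout, with the bounds tried in input order, has one leaf and at most $m$ nodes.*
2. $\mathrm{FM}(A)\ge M^k$.

*In particular, $M=2$ gives $m=6n-1$ and $\mathrm{FM}(A)\ge2^{(n-1)/2}$.*

*Proof.* The variables are $w_0,\dots,w_k$ and $z_1,\dots,z_k$. We take $M+2$ copies of each padding row and the row $G=z_1+\dots+z_k-w_k$. For each $t\in[k]$ we add, in this order,

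$$P_t=w_t-w_{t-1},\qquad M\text{ copies of }\ Q_t=w_t-w_{t-1}+z_t,\qquad R_t=-Q_t.$$

If $Ax\le0$, then $z_t=w_{t-1}-w_t\ge0$ and $w_0\ge\dots\ge w_k\ge\sum_tz_t$. The sum of the padding rows gives $w_0\le0$. So $x=0$, and $A$ is bounded.

*The tree.* Let $t\in[k+1]$, and consider the node reached by designating $P_1,\dots,P_{t-1}$, each as a first child. It ignores no row, and its substitution is $w_0=\dots=w_{t-1}$. For $s<t$, the rows $Q_s$ and $R_s$ have become $z_s$ and $-z_s$.

Every padding row has a coefficient of at least $n-t+1$ on $w_{t-1}$, so this variable has at least $M+2$ upper bounds. Every other remaining variable $v$ has at least $M+2$ bounds on each side, namely the copies of $H_v$ and of $H_*$.

For $t\le k$, the lower bounds on $w_{t-1}$ are $P_t$ and the copies of $Q_t$. Min-Fanout chooses these $M+1$ rows, and the first child is the next node of the above form.

Each of the other $M$ children ignores $P_t$ and substitutes $w_{t-1}=w_t+z_t$. There, $P_t$ becomes $-z_t$, and the left-hand sides of $R_t$ and of the other copies of $Q_t$ vanish. The row $G$ and all padding rows have positive coefficients on $z_t$, and no further row contains $z_t$. The only lower bound on $z_t$ is thus ignored, and Min-Fanout makes the child a dead end.

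For $t=k+1$, the only lower bound on $w_k$ is $G$, so Min-Fanout substitutes $w_k=\sum_sz_s$. Afterwards every padding row has a coefficient of at least $n-k-1>0$ on every $z_s$. Each $z_s$ has the single lower bound $R_s=-z_s$ and several upper bounds. This remains so while these variables are eliminated in any order. The tree has one leaf and $kM+2k+2\le m$ nodes.

*The circuits.* Given an order, let $w_j$ be the last of $w_0,\dots,w_k$ in it, and let $S$ be the set of all variables before $w_j$. For $t\in[j]$, set $L_t:=P_t$ if $z_t\in S$, and $L_t:=Q_t$ otherwise.

If $j=0$, then $w_0\notin S$. If $j>0$, then $L_1+\dots+L_j$ restricts to $-w_0$ on $S$. Let $Z$ be the circuit given by Lemma 5.2 for $L=\{L_1,\dots,L_j\}$.

For $t\in[j]$, consider the point with $w_0=\dots=w_{t-1}=1$ and all other variables $0$. It is supported on $S$. At this point all padding rows are positive, $L_t$ is negative, and the other rows of $L$ are zero. Since $Z$ contains $H_*$, it must contain $L_t$.

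For each $t\in[k]$, the circuit $Z$ therefore contains a row with at least $M$ copies:

- the row $H_{w_t}$, if $t>j$;
- the row $H_{z_t}$, if $t\le j$ and $z_t\in S$;
- the row $Q_t$, if $t\le j$ and $z_t\notin S$.

These $k$ rows are different, so $\mathrm{circ}(A_S)\ge M^k$. ∎

This separation depends on FM eliminating the given variables. It disappears if FM may first change the coordinates.

**Theorem 5.5.** *Let $A$ be bounded, and let some tree for $A$, pruned or not, have $T$ leaves. Then there is an invertible matrix $U$ with $\mathrm{FM}(AU)\le mT$.*

*Proof.* Follow the first child from the root. No row is ignored on this path, so it ends in a leaf. Let $i_1,\dots,i_n$ be the rows designated on the way, and let $U$ be the inverse of the matrix formed by these rows. We eliminate the variables of $AU$ from last to first.

Let $S$ consist of the last $n-t$ variables. The corresponding columns of $U$ are a basis of the subspace $a_{i_1}x=\dots=a_{i_t}x=0$. The coefficient matrix $B$ of the node at depth $t$ describes the other $m-t$ rows on the same subspace, in a different basis. The rows $i_1,\dots,i_t$ of $(AU)_S$ are zero. Hence $\mathrm{circ}((AU)_S)=t+\mathrm{circ}(B)$.

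With $y_{i_1}=\dots=y_{i_t}=0$, the subtree at this node is a tree for $B$. By Lemma 2.5, $K(B)$ is the union of at most $T$ cones with $m-n$ rows each. Every facet of $K(B)$ contains a facet of one of these cones, so it is defined by one of their rows. Therefore $\mathrm{circ}((AU)_S)\le n+(m-n)T\le mT$. ∎

## 6. Relation to Other Work

### 6.1. FMplex and Virtual Substitution

The algorithm, its pruning rule and its connection to non-bases are due to [PNÁK25]. The follow-up work [PÁ24] extracts a single conjunction from the tree and evaluates this approach experimentally. We are not aware of earlier bounds that relate the size of the tree to simplex or to redundancy-free FM on every input.

Virtual substitution with test points from one side [LW93, Nip08] performs essentially the same substitutions, as noted in [PNÁK25, Section 5.2]. Our bounds apply to it whenever it builds an unpruned tree in the sense of Definition 2.4.

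The step to a smallest subtree in Lemma 3.1 is a familiar argument for decision trees, see for example [EH89]. The additional observation is that a single FMplex path, with one auxiliary variable per split, describes the entire projection.

### 6.2. Triangulations and Covers

The vectors $g_i$ form a Gale dual of the rows of $A$. The correspondence between objectives and regular triangulations is classical [WW69, DRS10], as are pulling triangulations [Sta80, Lee91]. Bliss and Su [BS05] bound simplicial covers of cubes by counting the faces that a simplex has on the boundary. Lemma 4.2 is a count of the same type for flags.

It is known that a polytope can have a dissection with fewer simplices than any of its triangulations [BBDR00]. Theorem 4.4 shows that FMplex itself can produce a cover smaller than every regular triangulation. Theorem 4.3 limits this effect for unpruned trees to a square.

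### 6.3. Redundancy Removal and Variable Orders

Redundancy criteria for FM are studied in [Imb93, JMT20], and Khanna [Kha26] combines complete redundancy removal with a look-ahead rule for the variable order. Theorems 5.3 and 5.4 hold for every such criterion and every order.

Large intermediate results are also known for incremental convex hull algorithms [ABS97], and Bremner [Bre99] proves superpolynomial bounds for all insertion orders. His polytopes are hard for triangulation-based algorithms as well. Our examples have to be easy for FMplex, which calls for different constructions.

## 7. Conclusion

We bounded the savings of FMplex relative to the best versions of simplex and Fourier-Motzkin. On bounded systems, an unpruned tree can be polynomially smaller than the set of dual feasible non-bases of every generic objective. The gap is at most quadratic, and a random objective attains this bound in expectation.

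Relative to FM with complete redundancy removal, the largest possible advantage of unpruned trees is quasi-polynomial. Pruning raises it to exponential. This is worth noting because the same pruning had little effect in the satisfiability experiments of [PNÁK25].

Two questions remain open. We do not know the optimal exponent in Theorem 4.3, which lies between $1.03$ and $2$. We also do not know whether pruned trees can be superpolynomially smaller than $\mathrm{Sx}(A)$.
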